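# Second-Order Continuation of Dual-Valued Operator Norms: An Obstruction and the Piecewise Linear-Quadratic Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Ding, and Wei extended every real matrix norm to dual matrices, where $\epsilon^2=0$, and showed that the extension preserves mutual consistency. We prove that no construction achieves this one order further. Over the ordered ring $\mathbb R[\epsilon]/(\epsilon^3)$, the operator norm induced on $2\times2$ matrices by $(x_1^4+x_1^2x_2^2+x_2^4)^{1/4}$ has no submultiplicative extension. For $1<p<q<\infty$ and dimensions at least two, the four operator norms between $\ell_p$ and $\ell_q$ have no mutually consistent extensions. Both statements persist if a loss factor $1+c\epsilon^2$ is allowed, whereas a factor $1+\eta\epsilon$ is attainable for every $\eta>0$. In contrast, the operator norms between norms with piecewise linear-quadratic squares extend consistently to every order. This class is maximal among tame norms: no other semialgebraic or o-minimally definable norm can be added to it, even at order two. Among $C^4$ norms, only the Euclidean ones are compatible with it.

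**Key words.** dual continuation, multidual numbers, operator norm, dissipative matrix, piecewise linear-quadratic function

## 1. Introduction

Dual numbers go back to Clifford [3]. Gu and Luh (1987) [9] extended differentiable functions to them by Taylor's formula. Qi, Ling, and Yan (2022) [16] used the lexicographic order to define dual-valued norms, and Miao and Huang (2023) [13] treated vector and operator $p$-norms.

Wei, Ding, and Wei (2024) [19] then gave a single construction for all norms, the *dual continuation*
$$\|A_0+A_1\epsilon\|=\|A_0\|+\mathcal D_{A_1}\|A_0\|\,\epsilon ,$$
where $\mathcal D$ is the one-sided Gâteaux derivative. It is a dual-valued norm, it preserves mutual consistency, and it takes induced norms to induced norms [19, Theorems 5.2–5.4]. No regularity of the norm is needed.

The rings $\mathbb R[\epsilon]/(\epsilon^{r+1})$ of multidual numbers are used in higher-order kinematics and automatic differentiation, where smooth functions are again extended by Taylor's formula [4, 15]. It is therefore natural to ask whether the theory of [19] survives for $r\ge2$. The Taylor formula can fail, because a degenerate maximum may produce fractional powers under perturbation [2]. That failure does not answer the question, since an extension need not come from a Taylor expansion. For example, a lexicographic maximum in the manner of Nesterov [14] extends every norm to every order. We know of no earlier result that excludes all consistent extensions.

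We obtain three results.

1. Consistency cannot be preserved at order two. It fails for an explicit real-analytic norm on $\mathbb R^2$, and for any two $p$-norms with distinct exponents in $(1,\infty)$ in dimensions at least two (Theorem 5.1). The unavoidable loss exceeds every factor $1+c\epsilon^2$, while every factor $1+\eta\epsilon$ with $\eta>0$ suffices (Proposition 3.4).
2. For norms whose squares are piecewise linear-quadratic (PLQ), the three theorems of [19] quoted above hold for operator norms at every order (Theorem 4.2).
3. Every other norm that is tame, or $C^4$ away from the origin, is incompatible at order two with some PLQ norm on $\mathbb R^2$ (Theorem 6.1).

The impossibility results assume only the norm axioms and agreement with the given norms on real matrices. They require no continuity or differentiability of the extension.

Section 2 collects notation and quoted results, and Section 3 defines continuations of higher order. Sections 4, 5, and 6 contain the construction, the obstruction, and the classification. Section 7 gives a summary.

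## 2. Preliminaries

For $r\ge1$, let $\mathbb D_r=\mathbb R[\epsilon]/(\epsilon^{r+1})$. An element is positive if its first nonzero coefficient is positive. This makes $\mathbb D_r$ a totally ordered ring, and $\mathbb D_1$ is the ring of dual numbers. For a matrix $M$ over $\mathbb D_r$, we write $M_0$ for its standard part.

The hyper-dual numbers of [8], with $\epsilon_1^2=\epsilon_2^2=0\ne\epsilon_1\epsilon_2$, carry no such order. Indeed, after changing signs and labels we would have $0<\epsilon_2\le\epsilon_1$, which forces $0\le\epsilon_1\epsilon_2\le\epsilon_1^2=0$.

The letters $\alpha,\beta,\gamma$ denote norms on real coordinate spaces, $\alpha^*$ is the dual norm, and $|x|$ is the Euclidean length of a real vector. We put $\|A\|_{\alpha,\beta}=\max_{\beta(x)=1}\alpha(Ax)$. For $A\neq O$, Watson's formula [18, Theorem 3] states that
$$\mathcal D_H\|A\|_{\alpha,\beta}=\max\{\zeta^\top Hx:\ \beta(x)=\alpha^*(\zeta)=1,\ \zeta^\top Ax=\|A\|_{\alpha,\beta}\}.\tag{2.1}$$

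We call $(x,\zeta)$ an *$\alpha$-pair* if $\alpha(x)=\alpha^*(\zeta)=\zeta^\top x=1$. Following Lumer and Phillips [12], a real matrix $C$ is *$\alpha$-dissipative* if $\zeta^\top Cx\le0$ for all $\alpha$-pairs. By (2.1), this means $\mathcal D_C\|I\|_{\alpha,\alpha}\le0$.

A norm is *tame* if it is definable in an o-minimal structure on the real field [7]. Semialgebraic norms are tame, and so are all $p$-norms [20]. The dual of a tame norm is tame. By cell decomposition, a tame norm is $C^4$ on finitely many connected open sets whose union is dense [7]. We also use the existence of Verdier stratifications.

**Lemma 2.1** (Loi [11]). *Given finitely many definable subsets of $\mathbb R^m$, there is a finite partition of $\mathbb R^m$ into definable $C^3$ submanifolds, called strata, such that each given set and the closure of each stratum are unions of strata, and the following holds. If $\Gamma_0,\Gamma_1$ are strata with $\Gamma_0\subseteq\overline{\Gamma_1}$ and $z\in\Gamma_0$, then there is a constant $K$ with*
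$$\operatorname{dist}(v,T_\zeta\Gamma_1)\le K|v|\,|\zeta-\zeta'|$$
*for all $\zeta\in\Gamma_1$ and $\zeta'\in\Gamma_0$ near $z$ and all $v\in T_{\zeta'}\Gamma_0$.*

For $\Gamma_0=\Gamma_1$, the inequality holds on any $C^2$ submanifold.

## 3. Higher-Order Continuation

### 3.1. Definitions

The following axioms are those of [19, Definition 5.1], with $\mathbb D_r$ in place of $\mathbb D_1$.

**Definition 3.1.** A *continuation of order $r$* of a norm $\|\cdot\|$ on $\mathbb R^{m\times n}$ is a map $F:\mathbb D_r^{m\times n}\to\mathbb D_r$ that agrees with $\|\cdot\|$ on real matrices and satisfies

1. $F(M)\ge0$, with equality only for $M=O$;
2. $F(cM)=|c|F(M)$ for all $c\in\mathbb D_r$;
3. $F(M+N)\le F(M)+F(N)$.

**Definition 3.2.** A *system of order $r$* on a family $\mathcal N$ of vector norms is a choice of a continuation $F_{\alpha,\beta}$ of order $r$ of $\|\cdot\|_{\alpha,\beta}$ for all $\alpha,\beta\in\mathcal N$. For $\kappa\in\mathbb D_r$, the system is *$\kappa$-consistent* if
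$$F_{\alpha,\gamma}(MN)\le\kappa\,F_{\alpha,\beta}(M)\,F_{\beta,\gamma}(N)$$
for all $\alpha,\beta,\gamma\in\mathcal N$ and all $M,N$ of matching sizes. It is *consistent* if this holds with $\kappa=1$. The family is *obstructed* if it has no $(1+c\epsilon^2)$-consistent system of order $r$ for any real $c\ge0$ and any $r\ge2$.

For a family with one member, consistency is submultiplicativity. By [19, Theorems 5.2 and 5.3], the family of all norms has a consistent system of order one.

### 3.2. Properties

**Remark 3.3.** A family with an obstructed subfamily is obstructed. Being obstructed is invariant under linear changes of coordinates and, by transposition, under passing to the dual norms. If $\{\alpha,\beta\}$ is obstructed, so is the single *Euclidean sum* $(\alpha(x)^2+\beta(y)^2)^{1/2}$, because a system for the sum restricts to the four blocks.

The next proposition shows that a loss of order $\epsilon$, however small, removes every obstruction.

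**Proposition 3.4.** *For every $r\geq1$, the family of all norms has a system of order $r$ that is $(1+\eta\epsilon)$-consistent for every real $\eta>0$.*

*Proof.* Let $F_{\alpha,\beta}(M)$ be the maximum in $\mathbb D_r$ of $\zeta^\top Mx$ over real $x,\zeta$ with $\beta(x)=\alpha^*(\zeta)=1$. It exists, since the coefficients can be maximized successively over compact sets. The axioms are immediate. By (2.1), $F_{\alpha,\beta}$ reduces modulo $\epsilon^2$ to the dual continuation.

By homogeneity, it suffices to check consistency when $M_0\neq O$ and $N_0\ne O$. Modulo $\epsilon^2$, we have $F(MN)\le F(M)F(N)$ by [19, Theorem 5.3]. The factor $1+\eta\epsilon$ makes this inequality strict modulo $\epsilon^2$, so it holds in $\mathbb D_r$. ∎

The following bound is all that we need to know about an arbitrary continuation.

**Lemma 3.5.** *Let $F$ be a continuation of order $r\ge2$. Let $A,H$ be real with $\|A\|=1$ and $\mathcal D_H\|A\|\le0$, and let $E\in\mathbb D_r^{m\times n}$. Then $F(A+\epsilon H+\epsilon^2E)\le1+K\epsilon^2$ for some real $K\ge0$.*

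*Proof.* For real $t>0$, we have $A+\epsilon H=(1-\epsilon/t)A+(\epsilon/t)(A+tH)$. Hence
$$F(A+\epsilon H)\le1+\epsilon\,\frac{\|A+tH\|-1}{t}.$$
Letting $t\downarrow0$ shows that $F(A+\epsilon H)\le1$ modulo $\epsilon^2$. Adding $\epsilon^2E$ increases $F$ by at most $\epsilon^2F(E)$. ∎

## 4. Piecewise Linear-Quadratic Norms

**Definition 4.1.** A norm on $\mathbb R^m$ is *PLQ* if $\mathbb R^m$ is a finite union of closed polyhedral cones on each of which the square of the norm agrees with a quadratic form.

The cones can be taken full-dimensional, and then the forms are positive semidefinite by convexity. Examples are polyhedral norms, Euclidean norms, and the Euclidean length of the $k$ entries of largest modulus. The class is closed under Euclidean sums, restriction to subspaces, and duality [17, Theorem 11.14].

For a matrix $M$ over $\mathbb D_r$, let $M(t)$ be the real polynomial matrix obtained by replacing $\epsilon$ with $t$.

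**Theorem 4.2.** *Let $r\ge1$. For PLQ norms $\alpha,\beta$, the function $t\mapsto\|M(t)\|_{\alpha,\beta}$ agrees with a convergent power series for small $t\ge0$. Its truncations $F_{\alpha,\beta}(M)\in\mathbb D_r$ form a consistent system on the family of all PLQ norms. Moreover, if $\alpha$ and $\beta$ are continued in the same way, then*
$$F_{\alpha,\beta}(M)=\max\{\alpha(Mx)/\beta(x):\ x\in\mathbb D_r^n,\ x_0\ne0\}.\tag{4.1}$$

The proof rests on the following lemma.

**Lemma 4.3.** *Let $\alpha,\beta$ be PLQ, and let $M(t)$ be a polynomial matrix with $M(0)\ne O$. There are $\varphi(t)$ and $x(t)$, analytic at $0$ and with $x(0)\neq0$, such that for small $t\ge0$,*
$$\|M(t)\|_{\alpha,\beta}=\varphi(t),\qquad\alpha(M(t)x(t))=\varphi(t)\,\beta(x(t)).$$

*Proof.* Write $\beta(x)^2=|P_ix|^2$ on cones $\mathcal C_i$ and $\alpha(y)^2=|Q_jy|^2$ on cones $\mathcal K_j$. Describe each cone by a fixed finite list of linear inequalities.

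Given $t>0$ and a maximizer $x$ of $\alpha(M(t)x)/\beta(x)$, choose $i,j$ with $x\in\mathcal C_i$ and $M(t)x\in\mathcal K_j$. Record $i$, $j$, and which of the corresponding inequalities are equalities. There are finitely many such *patterns*. For small $t$, only patterns that occur along a sequence tending to $0$ occur at all. Fix one of these.

Let $L(t)$ be the subspace defined by the recorded equalities, and put
$$W(t)=\{(P_ix,\,Q_jM(t)x):x\in L(t)\}.$$
Apart from finitely many $t$, the orthogonal projectors $\Pi_L(t)$ and $\Pi_W(t)$ are rational functions of $t$. They are bounded, so they extend analytically to $0$. Let $E$ be the projector onto the second block. By Rellich's theorem, the eigenvalues of an analytic symmetric family can be labeled analytically [10, Theorem II.6.1]. Thus the largest eigenvalue of $\Pi_WE\Pi_W$ agrees for small $t>0$ with a function $\mu(t)$ analytic at $0$.

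Suppose the pattern occurs at a small $t$ with maximizer $x$, and put $\nu=\|M(t)\|_{\alpha,\beta}^2$. The quadratic form $\nu|P_ix'|^2-|Q_jM(t)x'|^2$ is nonnegative for $x'\in L(t)$ near $x$, and it vanishes at $x$. It is therefore positive semidefinite on $L(t)$. Since $P_ix\ne0$, it follows that $\mu(t)=\nu/(1+\nu)$. As $\nu$ is bounded, $\mu(0)<1$. Hence $\lambda=\mu/(1-\mu)$ is analytic at $0$, and $\lambda(t)=\nu$ whenever the pattern occurs.

Put $S(t)=\lambda(t)P_i^\top P_i-M(t)^\top Q_j^\top Q_jM(t)$. For some fixed index $k$ and sign $\sigma$, the linear system
$$x\in\mathcal C_i,\quad M(t)x\in\mathcal K_j,\quad\Pi_L(t)x=x,\quad\Pi_L(t)S(t)x=0,\quad x_k=\sigma$$
is solvable along a sequence $t\to0$. Its coefficients lie in the field of meromorphic germs at $0$, which is ordered by the sign for small $t>0$. Fourier–Motzkin elimination over this field yields either a solution or a contradictory linear combination. The latter would be contradictory for every small $t>0$, so a solution exists.

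Multiplying the solution by a power of $t$ gives an analytic $x(t)$ with $x(0)\ne0$ and
$$\alpha(M(t)x(t))^2=\lambda(t)\,\beta(x(t))^2$$
for all small $t>0$. In particular, $\lambda(t)\le\|M(t)\|^2_{\alpha,\beta}$.

Consequently, $\|M(t)\|_{\alpha,\beta}^2$ is the maximum of finitely many analytic functions $\lambda$. One of them is the largest for all small $t>0$. It is positive at $0$, and we take $\varphi=\sqrt\lambda$. ∎

*Proof of Theorem 4.2.* The expansion follows from Lemma 4.3 after a power of $t$ is factored out. Changing $M(t)$ by $O(t^{r+1})$ does not change the truncation. An inequality between power series for small $t>0$ implies the same inequality between their truncations in $\mathbb D_r$. Homogeneity, the triangle inequality, and consistency therefore follow from their real counterparts. If $M\neq O$, the first nonzero coefficient of $F_{\alpha,\beta}(M)$ is the norm of the first nonzero coefficient of $M$, which gives definiteness.

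Vector norms are the case of one column. Consistency gives "$\ge$" in (4.1), and the truncation of $x(t)$ attains equality. ∎

## 5. The Second-Order Obstruction

**Theorem 5.1.** *The following families are obstructed:*

1. *the single norm $(x_1^4+x_1^2x_2^2+x_2^4)^{1/4}$ on $\mathbb R^2$;*
2. *the $p$-norm on $\mathbb R^n$ together with the $q$-norm on $\mathbb R^m$, for $1<p<q<\infty$ and $m,n\ge2$.*

To prove this, we give a criterion involving only real matrices and then construct the matrices that it requires.

### 5.1. A Criterion

**Lemma 5.2.** *Let $\|A\|_{\alpha,\beta}=\beta(a)=\alpha^*(z)=z^\top Aa=1$. Assume the following.*

- **(a)** *There is $\tau<1$ such that $|z^\top Ax|\le\tau$ for every $x\ne\pm a$ with $\beta(x)=\alpha(Ax)=1$.*
- **(b)** *There are a $\beta$-dissipative $B$ and an $\alpha$-dissipative $C$ such that $Ba$ is not a multiple of $a$ and $z^\top e^{tC}Ae^{tB}a=1+O(t^3)$.*

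*Then $\{\alpha,\beta\}$ is obstructed.*

*Proof.* Put $u=Aa$, and choose $h$ with $h^\top a=0$ and $h^\top Ba=1$. For $\omega>0$, let
$$H=uh^\top-\omega(A-uz^\top A).$$
Then $Ha=0$ and $z^\top H=h^\top$. Consider $(x,\zeta)$ as in (2.1). If $x=\pm a$, then $\zeta^\top Hx=0$. Otherwise, (a) gives $\zeta^\top Hx\le|h^\top x|-\omega(1-\tau)$. Thus $\mathcal D_H\|A\|_{\alpha,\beta}\le0$ once $\omega$ is large, and we fix such an $\omega$.

Suppose there is a $(1+c\epsilon^2)$-consistent system of order $r\ge2$. We omit its subscripts. The exponentials $U=e^{\epsilon B}$ and $V=e^{\epsilon C}$ are finite sums. By Lemma 3.5, for every real $\lambda>0$,
$$F(U),\,F(V)\le1+K\epsilon^2,\qquad F(A+\epsilon\lambda H)\le1+K_\lambda\epsilon^2,$$
where $K$ does not depend on $\lambda$.

For a positive integer $k$, put $N=V^k(A+\epsilon\lambda H)U^k$. By (b) and the choice of $H$,
$$z^\top Na\equiv1+k\lambda\,z^\top(CH+HB)a\,\epsilon^2=1+k\lambda\epsilon^2\pmod{\epsilon^3}.$$
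The real matrix $P=az^\top$ satisfies $\|P\|_{\beta,\alpha}=1$ and $PNP=(z^\top Na)P$. Since $PNP$ is a product of $2k+3$ factors,
$$z^\top Na=F(PNP)\le(1+c\epsilon^2)^{2k+2}(1+K\epsilon^2)^{2k}(1+K_\lambda\epsilon^2).$$
Comparing the coefficients of $\epsilon^2$ gives
$$k\lambda\le(2k+2)c+2kK+K_\lambda .$$
If $\lambda>2c+2K$, this fails for large $k$. ∎

### 5.2. Dissipative Matrices

**Definition 5.3.** Let $\alpha(u)=1$. We call $u$ *regular* if, on some open ball $\mathcal U$ centered at $u$, the norm $\alpha$ is $C^4$, the map $\nabla\alpha$ is a submersion onto an embedded $C^3$ submanifold $\Gamma$, and
$$|x^\top v|\le K|v|\,|\zeta-\zeta'|\tag{5.1}$$
for some constant $K$. Here $(x,\zeta)$ is any $\alpha$-pair, $\zeta'\in\Gamma$, both $\zeta$ and $\zeta'$ are near $z=\nabla\alpha(u)$, and $v\in T_{\zeta'}\Gamma$.

**Lemma 5.4.** *Let $\alpha$ be a norm on $\mathbb R^m$. If $\alpha$ is $C^4$ near a unit vector $u$ and $\nabla^2\alpha(u)$ has rank $m-1$, then $u$ is regular. If $\alpha$ is tame, then the regular points are dense in its unit sphere.*

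*Proof.* Where $\alpha$ is $C^4$ and $\nabla^2\alpha$ has locally constant rank, the constant rank theorem supplies $\mathcal U$ and $\Gamma$, with $\Gamma$ contained in the dual unit sphere. For an $\alpha$-pair $(x,\zeta)$, the linear function $x^\top(\cdot)$ attains its maximum over that sphere at $\zeta$. Hence $x$ is normal at $\zeta$ to every submanifold of the sphere through $\zeta$.

If the rank is $m-1$, the largest possible value, then $\Gamma$ is relatively open in the dual sphere. Inequality (5.1) then follows from the smoothness of $\Gamma$.

If $\alpha$ is tame, then it is $C^4$ with a Hessian of locally constant rank on a dense open set. Take $\mathcal U$ and $\Gamma$ around any point of that set, and apply Lemma 2.1 to $\Gamma$ and the dual sphere. The strata in $\Gamma$ of dimension $\dim\Gamma$ are open in $\Gamma$ and have dense union. Their preimage under the submersion is therefore dense in $\mathcal U$.

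Let $z$ lie in such a stratum $\Gamma_0$. Every $\zeta$ near $z$ lies in a stratum whose closure contains $z$, and hence contains $\Gamma_0$. Lemma 2.1 gives (5.1). Since $\nabla\alpha$ is constant on rays, we may normalize the points of the preimage. ∎

The next lemma produces a dissipative flow that moves the normal $z$ in any prescribed direction tangent to $\Gamma$. Its proof combines Verdier's condition with linear growth away from a manifold, two ingredients also used by Davis, Drusvyatskiy, and Jiang [6] for subgradient dynamics.

**Lemma 5.5.** *Let $u$ be regular, and put $z=\nabla\alpha(u)$ and $G=\nabla^2\alpha(u)$. For every vector $y$, there is an $\alpha$-dissipative $C$ with*
$$C^\top z=Gy,\qquad z^\top Cu=0,\qquad G(Cu+y)=0,\qquad z^\top C^2u=-y^\top Gy.$$

*Proof.* **Step 1: a growth estimate.** Let $\zeta$ lie on the dual sphere near $z$, and let $\zeta'$ be a nearest point of $\Gamma$. We claim that
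$$|\zeta-\zeta'|+|\zeta-z|^2\le K_1(1-\zeta^\top u)\tag{5.2}$$
for a constant $K_1$.

For small $w$, we have $\zeta^\top(u+w)\le\alpha(u+w)\le1+z^\top w+K_0|w|^2$ with a constant $K_0>0$. The choice $w=(\zeta-z)/(2K_0)$ gives $|\zeta-z|^2\le4K_0(1-\zeta^\top u)$.

Now let $d=\zeta-\zeta'\neq0$, and let $2\rho$ be the radius of $\mathcal U$. Since $\nabla\alpha$ is a submersion, for $\zeta$ close to $z$ there is $x'$ with $\nabla\alpha(x')=\zeta'$ and $|x'-u|\le\rho/2$. The vector $d$ is orthogonal to $T_{\zeta'}\Gamma=\operatorname{range}\nabla^2\alpha(x')$, so $d\in\ker\nabla^2\alpha(x')$.

The fiber $\{x\in\mathcal U:\nabla\alpha(x)=\zeta'\}$ is a submanifold with tangent space $\ker\nabla^2\alpha(x')$ at $x'$. It is also convex, being the set where $\alpha(x)=\zeta'^\top x$, so it is open in its affine hull. As it is closed in $\mathcal U$, it equals $\mathcal U\cap(x'+\ker\nabla^2\alpha(x'))$.

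In particular, the fiber contains $x''=x'+\rho d/|d|$. From $\zeta^\top x''\le\alpha(x'')=\zeta'^\top x''$ we obtain $d^\top x'\le-\rho|d|$. Therefore
$$1-\zeta^\top u\ge-d^\top u\ge\rho|d|-|d|\,|x'-u|\ge\rho|d|/2,$$
which proves (5.2).

**Step 2: the construction.** Choose a $C^2$ tangent vector field $v$ on $\Gamma$ near $z$ with $v(z)=Gy$. Since $Gu=0$ and $z^\top u=1$, the vector $z$ is not in $T_z\Gamma=\operatorname{range}G$. So there is a matrix $L$ that satisfies $Lz=Gy$ and agrees with the differential $dv(z)$ on $T_z\Gamma$. Then $L\zeta'-v(\zeta')=O(|\zeta'-z|^2)$ on $\Gamma$.

Let $(x,\zeta)$ be an $\alpha$-pair with $\zeta$ near $z$. By (5.1), (5.2), and $|\zeta'-z|\le2|\zeta-z|$,
$$|x^\top L\zeta|\le|x^\top L(\zeta-\zeta')|+|x^\top(L\zeta'-v(\zeta'))|+|x^\top v(\zeta')|\le\omega(1-|\zeta^\top u|)$$
for a constant $\omega$. By symmetry, the resulting bound also holds near $-z$. Away from $\pm z$, the quantity $1-|\zeta^\top u|$ has a positive lower bound, because $\alpha$ is differentiable at $u$. After enlarging $\omega$, the bound thus holds for all $\alpha$-pairs.

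Put $C=L^\top-\omega(I-uz^\top)$. For every $\alpha$-pair,
$$\zeta^\top Cx=x^\top L\zeta-\omega\bigl(1-(\zeta^\top u)(z^\top x)\bigr)\le0.$$
So $C$ is dissipative, and $C^\top z=Gy$.

**Step 3: the identities.** We have $z^\top Cu=y^\top Gu=0$. Hence the nonpositive function $x\mapsto\nabla\alpha(x)^\top Cx$ has a local maximum at $u$. Its gradient there is $GCu+C^\top z$, so $G(Cu+y)=0$. Finally, $z^\top C^2u=y^\top GCu=-y^\top Gy$. ∎

We record how this lemma is used. Suppose that $u=Aa$ is regular and that $y=ABa$ satisfies $z^\top y=0$. With $C$ from Lemma 5.5, expanding the exponentials gives
$$z^\top e^{tC}Ae^{tB}a=1+\tfrac12\bigl(y^\top Gy+z^\top AB^2a\bigr)t^2+O(t^3).\tag{5.3}$$

### 5.3. The Examples

*Proof of Theorem 5.1.* In each case we exhibit norms $\alpha,\beta$ on $\mathbb R^2$ and a matrix $A$ with $\|A\|_{\alpha,\beta}=1$ such that $\beta$ is analytic near $e_1$, $\alpha$ is analytic near $Ae_1$, and
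$$\beta(e_1+se_2)=1+gs^2/2+O(s^3),\qquad\alpha(Ae_1+sAe_2)=1+gs^2/2+O(s^3)\tag{5.4}$$
with the same $g>0$. Put $a=e_1$ and $z=\nabla\alpha(Ae_1)$. Then $A^\top z=e_1=\nabla\beta(e_1)$.

These properties imply condition (b) of Lemma 5.2. Indeed, both points are regular by Lemma 5.4. Apply Lemma 5.5 to $\beta$ at $e_1$ with the vector $-e_2$. It gives a $\beta$-dissipative $B$ with $Be_1=e_2$ and $e_1^\top B^2e_1=-g$. For $y=Ae_2$ we have $y^\top Gy=g$, so the quadratic term in (5.3) vanishes. It remains to give the data and check condition (a).

**Case 1.** Let $\alpha(x)=\beta(x)=(x_1^4+x_1^2x_2^2+x_2^4)^{1/4}$. This is a norm, because $2\alpha(x)^4=\|x\|_2^4+\|x\|_4^4$. Take
$$A=3^{-1/4}\begin{pmatrix}1&\sqrt{3/10}\\1&-\sqrt{3/10}\end{pmatrix}.$$
Direct expansion gives
$$\alpha(Ax)^4=x_1^4+x_1^2x_2^2+\tfrac9{100}x_2^4=\alpha(x)^4-\tfrac{91}{100}x_2^4 .$$
Thus $\|A\|_{\alpha,\alpha}=1$, and (5.4) holds with $g=1/2$. The norm is attained only at $\pm e_1$, so (a) holds.

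**Case 2.** Padding matrices with zeros restricts a system to the coordinate planes, so we may assume $m=n=2$. After a change of coordinates, the norms are $\beta=N_p$ and $\alpha=N_q$, where
$$N_p(x)=\bigl(\tfrac12|x_1+x_2|^p+\tfrac12|x_1-x_2|^p\bigr)^{1/p}.$$
Let $A=\operatorname{diag}\bigl(1,\sqrt{(p-1)/(q-1)}\bigr)$. Bonami's two-point inequality [1] states that $N_q(Ax)\le N_p(x)$ for all $x\in\mathbb R^2$. The binomial series gives
$$N_p\Bigl(1,\frac s{\sqrt{p-1}}\Bigr)=1+\frac{s^2}2-\frac1{24}\Bigl(2p+1-\frac2{p-1}\Bigr)s^4+O(s^6).$$
Hence (5.4) holds with $g=p-1$.

The coefficient of $s^4$ is strictly decreasing in $p$, so $\pm e_1$ are isolated among the unit vectors at which $A$ attains its norm. The remaining maximizers form a compact set. On this set $|z^\top Ax|=|x_1|<1$, by the strict convexity of $N_p$. This proves (a). ∎

In particular, consider a family of $p$-norms in dimensions at least two that contains a $2$-norm. By Theorems 4.2 and 5.1, it has a consistent system of order two if and only if all its exponents lie in $\{1,2,\infty\}$.

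## 6. Maximality of the Piecewise Linear-Quadratic Class

**Theorem 6.1.** *Let $\alpha$ be a norm on $\mathbb R^m$ that is tame, or is $C^4$ away from the origin. The following are equivalent:*

1. *$\alpha$ is PLQ;*
2. *the family consisting of $\alpha$ and all PLQ norms has a consistent system of every order;*
3. *there is no PLQ norm $\beta$ on $\mathbb R^2$ for which $\{\alpha,\beta\}$ is obstructed.*

*In the $C^4$ case, these conditions hold if and only if $\alpha$ comes from an inner product.*

Two lemmas are needed. For $0<\delta<\pi/2$, let $\beta_\delta$ be the norm on $\mathbb R^2$ with unit ball
$$\operatorname{conv}\{\pm(\cos\theta,\sin\theta):0\le\theta\le\delta\}.$$
It is Euclidean on two opposite cones and linear on the other two, so it is PLQ.

**Lemma 6.2.** *If $u$ is regular for $\alpha$ and the third derivative of $\alpha^2$ at $u$ is nonzero, then $\{\alpha,\beta_\delta\}$ is obstructed for some $\delta$.*

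*Proof.* Let $T$ be that third derivative, and let $z,G$ be as in Lemma 5.5. Homogeneity gives $T(u,\cdot,\cdot)=0$. Hence there is $y$ with $z^\top y=0$ and $T(y,y,y)<0$.

The function $s\mapsto\alpha(u+sy)^2$ is convex, and its third derivative at $0$ is nonzero. Its second derivative $2y^\top Gy$ must therefore be positive. Scale $y$ so that $y^\top Gy=1$. Then $\alpha(u+sy)^2<1+s^2$ for small $s>0$. Thus, for some $\delta$,
$$\alpha(u\cos\theta+y\sin\theta)<1\qquad(0<\theta\le\delta).$$
Put $A=[u,\ y]$ and $a=e_1$. By convexity, $\|A\|_{\alpha,\beta_\delta}=1$, and the norm is attained only at $\pm a$. So condition (a) of Lemma 5.2 holds.

Let
$$B=\begin{pmatrix}0&-1\\1&-1/\sin\delta\end{pmatrix},\qquad b=\begin{pmatrix}\cos\delta\\ \sin\delta\end{pmatrix}.$$
To see that $B$ is $\beta_\delta$-dissipative, it suffices by linearity and symmetry to check the pairs $(x,\zeta)$ with $x$ on the arc from $a$ to $b$.

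- At an interior point of the arc, $\zeta=x$ and $\zeta^\top Bx=-x_2^2/\sin\delta\le0$.
- At $x=a$, the vector $Ba=e_2$ is the forward tangent of the arc, so $\zeta^\top Ba\le0$.
- At $x=b$, we have $Bb=-\tan(\delta/2)(a+b)$ and $\zeta^\top(a+b)=\zeta^\top a+1\ge0$.

Finally, $ABa=y$ and $z^\top AB^2a=-1=-y^\top Gy$. Condition (b) follows from (5.3). ∎

Call a function a *quadratic selection* if there are finitely many quadratic forms such that, at every point, it agrees with one of them. A norm whose square is a quadratic selection need not be PLQ, as the norm $\max\{(x_1^2+x_2^2)^{1/2},|x_3|\}$ shows. It is known that continuously differentiable quadratic selections are PLQ [5]. The next lemma uses the dual norm in place of differentiability.

**Lemma 6.3.** *If $\alpha^2$ and $(\alpha^*)^2$ are quadratic selections, then $\alpha$ is PLQ.*

*Proof.* Let $f=\alpha^2/2$, whose convex conjugate is $f^*=(\alpha^*)^2/2$. Suppose $f$ selects from the forms $x^\top Q_ix/2$, where the $Q_i$ are distinct symmetric matrices.

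The zero sets of the differences $Q_i-Q_j$ of rank at most two lie in finitely many hyperplanes through the origin. Let $\Omega$ be an open chamber of this arrangement. It suffices to show that $f$ is a single quadratic form on $\Omega$.

The other differences define irreducible quadrics. Remove from $\Omega$ their singular points and the intersections of distinct such quadrics. The removed set is algebraic of codimension at least two, so what remains is connected and dense in $\Omega$. It is enough to show that $f$ is quadratic near each remaining point $\bar x$.

Suppose it is not. By continuity, $f$ is then given near $\bar x$ by two different matrices $Q_i$ and $Q_j$ on the two sides of a smooth piece $S$ of the quadric $x^\top\Delta x=0$. Here $\Delta=Q_i-Q_j$ has rank at least three. Every nonempty open piece of $S$ spans $\mathbb R^m$, since a form vanishing on an open part of a hyperplane has rank at most two.

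Both $Q_i$ and $Q_j$ are positive semidefinite. For $0<s<1$, the matrix $Q(s)=sQ_i+(1-s)Q_j$ therefore has the fixed range $W=(\ker Q_i\cap\ker Q_j)^\perp$. For $x\in S$,
$$\Psi(x,s):=Q(s)x\in\partial f(x)\cap W .$$
The map $\Psi:S\times(0,1)\to W$ is a submersion. Indeed, let $w\in W$ be orthogonal to the range of its differential. Differentiating in $s$ gives $w^\top\Delta x=0$, so $w\in T_xS$. Differentiating along $w$ then gives $w^\top Q(s)w=0$, so $w=0$.

The image of $\Psi$ is thus open in $W$. Since $f^*$ is a quadratic selection, it equals $\zeta^\top R\zeta/2$ on some nonempty open part of this image, where $R$ is a symmetric operator on $W$. Let $\Pi_W$ be the orthogonal projector onto $W$. The relation $x\in\partial f^*(\Psi(x,s))$ gives
$$\Pi_Wx=RQ(s)x$$
for all $x$ in an open piece of $S$ and all $s$ in an interval. That piece spans $\mathbb R^m$, so $\Pi_W=RQ(s)$ on the interval. Hence $R$ is invertible on $W$ and $R\Delta=O$. The range of $\Delta$ lies in $W$, so $\Delta=O$, a contradiction. ∎

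*Proof of Theorem 6.1.* Theorem 4.2 gives (1) ⇒ (2), and (2) ⇒ (3) is immediate. Assume (3). By Lemma 6.2, the third derivative of $\alpha^2$ vanishes at every regular point.

**Case 1: $\alpha$ is tame.** By Lemma 5.4, continuity, and homogeneity, this derivative vanishes on each of finitely many connected open sets on which $\alpha$ is $C^4$ and whose union is dense. On each of them $\alpha^2$ is a polynomial of degree at most two, and it is a quadratic form by Euler's identity. By continuity, $\alpha^2$ is a quadratic selection.

The pairs $\{\alpha,\beta_\delta^*\}$ are not obstructed. By Remark 3.3, neither are the pairs $\{\alpha^*,\beta_\delta\}$. The same argument therefore shows that $(\alpha^*)^2$ is a quadratic selection. Lemma 6.3 now gives (1).

**Case 2: $\alpha$ is $C^4$ away from the origin.** We may assume $m\ge2$. Let $u$ maximize $|x|$ on the unit sphere of $\alpha$. Then $\alpha(x)^2\ge|x|^2/|u|^2$, with equality at $u$, so the Hessian of $\alpha^2$ is positive definite at $u$.

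Wherever this Hessian is positive definite, $\nabla^2\alpha$ has rank $m-1$. By Lemmas 5.4 and 6.2, the Hessian of $\alpha^2$ is locally constant there. The set where it equals its value at $u$ is thus open and closed in the connected set $\mathbb R^m\setminus\{0\}$. Hence $\alpha^2$ is a positive definite quadratic form. ∎

For families closed under the usual constructions, the test norms are automatically present.

**Corollary 6.4.** *Let $\mathcal N$ be a family of tame norms that contains the $\infty$-norm on $\mathbb R^2$ and is closed under duality, Euclidean sums, and composition with injective linear maps. Then $\mathcal N$ has a consistent system of order two if and only if all its members are PLQ. In that case it has one of every order.*

*Proof.* After a rotation,
$$\beta_\delta(x)^2=x_2^2+\max\{x_1^2,\ x_2^2\cot^2(\delta/2)\}.$$
So $\mathcal N$ contains every $\beta_\delta$ and $\beta_\delta^*$. These are the only test norms used in the proof of Theorem 6.1, which gives necessity. Sufficiency is Theorem 4.2. ∎

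The PLQ norms themselves form such a family. They are therefore the largest such family on which consistent continuation goes beyond first order.

## 7. Conclusions

The consistency theorem of [19] holds for all norms at order one, and this order is optimal. Beyond it, the PLQ norms admit a consistent continuation of every order, and no further tame norm can be added to them. Table 1 lists the results.

**Table 1.** Largest order of a consistent system.

| Family of vector norms | Largest order | Reference |
|---|---|---|
| All norms | 1 | [19], Theorem 5.1 |
| $(x_1^4+x_1^2x_2^2+x_2^4)^{1/4}$ alone | 1 | Theorem 5.1 |
| $\ell_p$ and $\ell_q$ with $1<p<q<\infty$, dimensions at least 2 | 1 | Theorem 5.1 |
| All PLQ norms, including $\ell_1,\ell_2,\ell_\infty$ | unbounded | Theorem 4.2 |
| All planar PLQ norms and one tame non-PLQ norm | 1 | Theorem 6.1 |
| All planar PLQ norms and one non-Euclidean $C^4$ norm | 1 | Theorem 6.1 |

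Theorem 6.1 concerns compatibility with other norms. It does not assert that every non-PLQ norm is obstructed on its own. In particular, we do not decide whether the operator $p$-norm alone, for $p\notin\{1,2,\infty\}$, has a submultiplicative continuation of order two. We also do not classify norms that are neither tame nor $C^4$.
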